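# Adaptive Regret with Dimension-Free Communication for Multi-Kernel Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multi-kernel online federated learning, $K$ nodes learn a sequence of global functions from $P$ kernels with $M$ features each. The method eM-KOFL of Hong and Chae has the regret bound $O(K\sqrt{T\log P})$ against the best single kernel, and sends $M+P$ numbers on the uplink and $M+1$ on the downlink per round. We strengthen this guarantee with a randomized algorithm named aM-KOFL. Its regret bound is of second order, holds on every time interval, and covers linear combinations of the kernels. In the worst case it recovers $O(K\sqrt{T\log P})$, using $\tilde O(1+P/K)$ uplink bits and $\tilde O(1)$ downlink bits per round for every $M$. For least squares it goes below $K\sqrt T$. The regret is $\tilde O(K)$ whenever a kernel combination of bounded norm fits the data. For stationary, possibly heterogeneous data it is $\tilde O(\sqrt{KT}+K)$, using $\tilde O(K+P)$ bits per round. A lower bound shows that the uplink term $P/K$ is necessary for interval regret, up to logarithmic factors, when the downlink is polylogarithmic and $K$ exceeds a polylogarithmic threshold.

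**Index Terms**—Federated learning, online learning, multiple kernel learning, adaptive regret, communication complexity.

## 1 INTRODUCTION

In online federated learning (OFL), edge nodes observe separate data streams and maintain a common predictor through a server. Kernel models with random features suit this task, and a dictionary of kernels removes the need to select one in advance. However, exchanging all $P$ models costs $PM$ numbers per node per round.

Hong and Chae [1] reduced this cost by synchronizing one randomly selected kernel at a time. Later methods added personalization [2] and reduced local computation [3]. The regret bounds of these methods are at least of order $K\sqrt T$, which is also what $K$ isolated learners attain. This order is unavoidable in the worst case [4], but it shows no gain from easy data or from pooling. In addition, these bounds concern one fixed kernel over the whole horizon, and the messages grow linearly with $M$. We therefore ask: *can a global function adapt to easy and changing data, and benefit from all $K$ streams, with messages whose length does not depend on $M$?*

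We show that it can. Our contributions are the following.

- We construct aM-KOFL and prove a second-order regret bound on every interval against linear combinations of the kernels (Theorem 1). The loss need only be convex and Lipschitz. The bound contains the rate of [1, Theorem 2] with no extra factor of $\log T$, and it yields a dynamic regret bound (Corollary 1).
- For a bandwidth parameter $b\in[K]$, the method uses $\tilde O(b(1+P/K))$ uplink bits and $\tilde O(b)$ downlink bits in each round.
- For least squares, we bound the regret by the variance of the comparator's pooled gradients (Theorem 2). This gives a small-loss bound for $b=1$ and the rate $\tilde O(\sqrt{KT}+K)$ for $b=K$. The latter needs neither identical node distributions nor a well-specified model.
- We prove a communication lower bound that applies to arbitrary global functions (Theorem 3).

Section 2 defines the problem and Section 3 reviews earlier methods. Section 4 describes aM-KOFL, Section 5 analyzes it, and Section 6 concludes.

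*Notations:* We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm on vectors. An interval is a nonempty set of consecutive rounds. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\lambda=\ln(8KPT/\delta)$, where $\delta\in(0,1)$ is the failure probability. Informal comparisons treat norm and Lipschitz bounds as constants.

## 2 PRELIMINARIES

### 2.1 Online federated learning

Round $t\in[T]$ begins with one broadcast from the server. The broadcasts so far, together with shared randomness, determine a global function $\hat f_t$. Node $k$ predicts $\hat y_{k,t}=\hat f_t(\mathbf x_{k,t})$, observes $y_{k,t}$, and sends one message to the server. Its loss is $\ell_{k,t}(\hat y_{k,t})$, where $\ell_{k,t}(a)=\mathcal L(a,y_{k,t})$. The data may be arbitrary, but they do not depend on the randomness of the algorithm.

### 2.2 Multi-kernel comparators

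Kernel $i\in[P]$ has a feature map $\mathbf z_i(\mathbf x)\in\mathbb R^M$. A comparator is specified by coefficients $\mathbf u_1,\dots,\mathbf u_P$:

$$f(\mathbf x)=\sum_{i=1}^P\mathbf u_i^{\mathsf T}\mathbf z_i(\mathbf x),\qquad \|f\|=\sum_{i=1}^P\|\mathbf u_i\|.$$

We scale predictions to $[-1,1]$ and call $f$ *admissible* on an interval $I$ if $|f(\mathbf x_{k,t})|\le1$ for all $k$ and all $t\in I$. For features of norm at most one, every $f$ with $\|f\|\le1$ is admissible. This includes all single-kernel functions of norm at most one and all their convex combinations. The regret is

$$\mathrm{regret}_I(f)=\sum_{t\in I}\sum_{k=1}^K\big[\ell_{k,t}(\hat y_{k,t})-\ell_{k,t}(f(\mathbf x_{k,t}))\big].$$

The regret of [1] is the case where $I=[T]$ and only one $\mathbf u_i$ is nonzero.

## 3 EXISTING METHODS

### 3.1 Federated methods

The methods vM-KOFL and eM-KOFL [1] combine online gradient descent with exponential weights. POF-MKL [2] lets each node upload a subset of the kernel models. FOMD-OMS [3] samples kernels at the server, so that a node evaluates only a few of them. Table 1 lists their guarantees.

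A speed-up in $K$ is known for smooth stochastic problems when full gradients or models are exchanged [5], [6]. For a kernel dictionary this means $PM$ numbers per exchange. For general convex losses and a compressor of ratio $\rho$, the optimal regret is of order $K\sqrt{T/\rho}$ [7]. Acharya *et al.* [8] obtain communication logarithmic in the dimension, with small-loss bounds, for linear models. Their protocols visit the machines serially and output one final model.

**TABLE 1.** Regret and communication per node per round, up to logarithmic factors. The first four rows concern one kernel on $[T]$, and the entries for [2] follow the comparison in [3]. The last three concern kernel combinations on an interval of length $\tau$, with comparator loss $\mathcal L_I(f)$.

| Method | Regret | Uplink | Downlink |
|---|---|---|---|
| vM-KOFL [1] | $K\sqrt T$ | $PM$ | $PM$ |
| eM-KOFL [1] | $K\sqrt T$ | $M+P$ | $M$ |
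| POF-MKL [2] | $K\sqrt{PT}$ | $M$ | $PM$ |
| FOMD-OMS [3] | $K\sqrt T+\sqrt{KPT}$ | $M$ | $M$ |
| aM-KOFL, $b=1$ | $K\sqrt\tau$ | $1+P/K$ | $1$ |
| aM-KOFL, $b=1$, least squares | $\sqrt{K\mathcal L_I(f)}+K$ | $1+P/K$ | $1$ |
| aM-KOFL, $b=K$, stationary least squares | $\sqrt{K\tau}+K$ | $K+P$ | $K$ |

### 3.2 Centralized methods

Without communication limits, group-norm regret [9] and interval regret [10], [11] are well understood. Our analysis follows defensive forecasting [13], which bounds regret through the correlations of the residuals with the features and with the predictions. The closest centralized result is that of Noarov and Roth [12], who obtain second-order interval guarantees against a linear span in this way. Our contribution is to obtain such guarantees from short messages.

**Remark 1.** We borrow several further tools: reward doubling [14], the Prod update [15], modification of gradients at a boundary [11], median sketches [16], and sketch switching [17]. Sampling components by weight is Maurey's method, as used in [8]. Spreading the message of one block over later rounds appears in [7]. The lower bound adapts the hide-and-seek problem [18], which is also used in [8].

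## 4 PROPOSED METHOD

The server monitors each kernel coarsely and doubles its weight whenever the residuals correlate with its features. Only a weighted sample of the kernels is then used to build the global function.

Fix $b\in[K]$. The method runs at scales $j=0,\dots,J$, where $J=\lfloor\log_4T\rfloor$, with parameters

$$\theta_j=2^j,\qquad p_j=(\theta_j^2/T)^2,\qquad \epsilon_j=\frac{p_j}{P\theta_j^2},\qquad H=1+\lfloor\log_2T\rfloor,\qquad m=12bH^2.$$

Note that $\sum_j\theta_j^2\le4T/3$. Let $\bar n=\lfloor\log_2(17PT^2/\delta)\rfloor$, and let $D$ be the smallest odd integer at least $18\ln(4(J+2)PT^3/\delta)$. The map $\mathsf Q$ rounds a number randomly and without bias to an adjacent multiple of $1/T$. All Gaussian vectors have law $N(\mathbf 0,\mathbf I_M)$. These vectors and the node selections come from the shared randomness.

### 4.1 Local update

The global function has the form

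$$\hat f_t(\mathbf x)=\mathrm{clip}_{[-1,1]}\big(h_t(\mathbf x)/\beta_t\big),\tag{1}$$

where the multi-kernel function $h_t$ and the number $\beta_t>0$ are defined below. Node $k$ computes the *residual* $r_{k,t}=-\ell'_{k,t}(\hat y_{k,t})$, where $\ell'_{k,t}$ is a subgradient. It resets this residual to zero if $r_{k,t}(h_t(\mathbf x_{k,t})-\beta_t\hat y_{k,t})>0$. Define

$$\mathbf g_{t,i}=\frac1K\sum_kr_{k,t}\mathbf z_i(\mathbf x_{k,t}),\qquad g_{t,0}=-\frac1K\sum_kr_{k,t}\hat y_{k,t}.$$

Their sums over a set $S$ of rounds are $\mathbf G_{S,i}$ and $G_{S,0}$. In a maximum over $0\le i\le P$, the scalar with index $0$ is treated as a one-dimensional vector.

Node $k$ sends the integers $\lceil Tr_{k,t}^2\rceil$ and $\lfloor-Tr_{k,t}\hat y_{k,t}\rfloor$, together with the reports requested below. The server forms

$$\mu_t=\frac1T+\frac1{bKT}\sum_k\lceil Tr_{k,t}^2\rceil,\qquad \tilde g_t=\frac1{KT}\sum_k\lfloor-Tr_{k,t}\hat y_{k,t}\rfloor.$$

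### 4.2 Global update

**Normalizer.** The server broadcasts $\tilde g_t$. Starting from $R_{1,j}=1$, all parties compute

$$R_{t+1,j}=\max\Big\{1,\;R_{t,j}\Big(1+\frac{\tilde g_t}{2\theta_j}\Big)\Big\},\qquad \beta_t=\frac1T+\sum_jp_j\frac{R_{t,j}-1}{2\theta_j}.\tag{2}$$

**Monitors.** A monitor for kernel $i$ has its own independent Gaussian vectors $\mathbf a_1,\dots,\mathbf a_D$. For each round $t$ and each $d\in[D]$, it selects $b$ nodes independently and uniformly. A selected node $k$ reports $\mathsf Q(r_{k,t}\mathbf a_d^{\mathsf T}\mathbf z_i(\mathbf x_{k,t}))$. Let $\zeta_{t,d}$ be the average of the $b$ reports. The *reading* of the monitor over an interval $S$ is the median over $d$ of $|\sum_{t\in S}\zeta_{t,d}|$.

**Epochs.** In every round, each kernel receives a fresh one-round monitor, with reading $\nu_{t,i}$. Set

$$v_t=\min\big\{1,\;16(\max_i\nu_{t,i}+4\sqrt{\mu_t})^2\big\}.$$

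Scale $j$ divides time into epochs. An epoch ends as soon as its sum of $v_t$ reaches $\theta_j^2$. Hence this sum never exceeds $2\theta_j^2$, and a completed epoch has at least $\theta_j^2$ rounds.

**Weights.** For each pair $(j,i)$ the server keeps a counter $n_{j,i}$, initially zero. Each scale also has a list of *components* $e$, each with a kernel $i_e$, a start time $s_e$ and a weight $\gamma_e$.

1. At the start of an epoch, kernel $i$ receives one component of weight $\epsilon_j2^{n_{j,i}}$, starting in that round. It also receives fresh monitors numbered $0,\dots,\bar n$. The nodes report to all of them, so they need not know the counter.
2. After round $t$, the server consults only monitor number $n_{j,i}$. It takes the reading over $[s,t]$, where $s$ is the start of the newest component of kernel $i$. A reading of at least $40\theta_j$ is an *alarm*. On an alarm, the server adds a component with start $t+1$ and weight $\epsilon_j2^{n_{j,i}}$, and then increases $n_{j,i}$ by one.
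3. If the epoch ends in round $t$, the server then discards all components of this scale and replaces each $n_{j,i}$ by $\max\{n_{j,i}-1,0\}$.

Within an epoch, the total weight of kernel $i$ is therefore $\epsilon_j2^{n_{j,i}}$.

**Probes.** The *blocks* of an epoch are the dyadic intervals of lengths $1,2,\dots,2^{H-1}$, counted from its first round. Write $t_B$ for the last round of block $B$, and $B_e=B\cap[s_e,\infty)$.

If $t_B$ belongs to the epoch, the server draws $m|B|$ independent probes at the start of round $t_B$. Let $A_B$ be the total weight of the components of this scale at that moment. A probe consists of a component $e$, drawn with probability $\gamma_e/A_B$, and a fresh Gaussian vector $\mathbf a$. To serve the probe, the server broadcasts $(i_e,s_e)$, and each node replies at the end of the round with

$$\mathsf Q\Big(\sum_{s\in B_e}r_{k,s}\mathbf a^{\mathsf T}\mathbf z_{i_e}(\mathbf x_{k,s})\Big).$$

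The next broadcast contains the average $\zeta$ of the $K$ replies. Starting in round $t_B$, the block has $m$ probes served per round, until they are exhausted or the epoch ends. If the epoch lasts until round $t_B+|B|$, every node then knows

$$\hat\Delta_B(\mathbf x)=\frac{A_B}{m|B|}\sum_{\text{probes of }B}\zeta\,\mathbf a^{\mathsf T}\mathbf z_{i_e}(\mathbf x).$$

**Global function.** Suppose that $q$ rounds of the current epoch precede round $t$. Write $q=\sum_{l=0}^{l^*}d_l2^l$ with digits $d_l\in\{1,2\}$; the sum is empty if $q=0$. Partition these rounds, from left to right in decreasing order of length, into $d_l$ blocks of each length $2^l$. Call this partition $\mathcal P_{j,t}$.

The partition has at most $2H$ blocks. A block of length $2^l$ is followed by at least $2^l-1$ and at most $3\cdot2^l-2$ of the $q$ rounds. Thus

$$B\in\mathcal P_{j,t}\quad\Longrightarrow\quad t_B+|B|\le t<t_B+3|B|,\tag{3}$$

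and $\hat\Delta_B$ is available in time. Let $\omega_j(s,t)$ equal $1$ plus $1/H$ times the number of blocks of the epoch that contain both $s$ and $t$. Then $1\le\omega_j(s,t)\le2=\omega_j(t,t)$. We set

$$h_t=\sum_jh_{t,j},\qquad h_{t,j}=\sum_{B\in\mathcal P_{j,t}}\omega_j(t_B,t)\,\hat\Delta_B.\tag{4}$$

The extra weight that $\omega_j$ puts on recent blocks will pay for the error of the probes.

> **Algorithm 1** Proposed method (aM-KOFL)
>
> **Input:** feature maps, horizon $T$, confidence $\delta$, bandwidth $b$.
>
> **Iteration:** for $t=1,\dots,T$:
>
> 1. The server broadcasts $\tilde g_{t-1}$ and the previous probe averages (if $t>1$), the epoch-start flags, the total weight of each scale, and this round's probe requests.
> 2. Every node predicts by (1), (2) and (4), and computes its residual.
> 3. Every node sends its two integers, its monitor reports and its probe replies.
> 4. The server computes $v_t$, processes the alarms, and closes the completed epochs.

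## 5 REGRET ANALYSIS

We use two assumptions.

**Assumption 1.** Each $\ell_{k,t}$ is convex on $[-1,1]$, and the subgradients used satisfy $|\ell'_{k,t}|\le1$.

**Assumption 2.** The features satisfy $\|\mathbf z_i(\mathbf x)\|\le1$.

Both follow from the assumptions of [1] by rescaling. There the features have unit norm, the comparator has squared norm at most $C$, and the gradients have squared norm at most $L$. Divide predictions by $\sqrt C$ and losses by $\sqrt{CL}$. The comparator then has $\|f\|\le1$, and our bounds are multiplied by $\sqrt{CL}$ in the original units.

Define

$$V_I=1+\sum_{t\in I}\Big[\max_{0\le i\le P}\|\mathbf g_{t,i}\|^2+\frac1{bK}\sum_kr_{k,t}^2\Big]\le3|I|.$$

**Theorem 1.** Under Assumptions 1 and 2, there is an absolute constant $c_0$ such that aM-KOFL has the following properties with probability at least $1-\delta$.

(a) Every uplink message has $O(b\lambda^4(\lambda+P/K))$ bits, and every broadcast has $O(b\lambda^5)$ bits.

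(b) For every interval $I$ and every $V\in[V_I,3T]$, with $\Lambda_V=\ln\frac{9PT}{\delta V}$,

$$\Gamma_I:=\max\Big\{G_{I,0},\max_{i\in[P]}\|\mathbf G_{I,i}\|\Big\}\le c_0\big(\sqrt{V\Lambda_V}+\Lambda_V\big).\tag{5}$$

(c) For every $I$ and every $f$ admissible on $I$, we have $\mathrm{regret}_I(f)\le K(1+\|f\|)\Gamma_I$. In particular,

$$\mathrm{regret}_I(f)\le O\Big(K(1+\|f\|)\sqrt{|I|\ln\frac{3PT}{\delta|I|}}\Big).$$

*Proof:* See Section 5.1. □

For $I=[T]$ and $\|f\|\le1$, this is $O(K\sqrt{T\ln(3P/\delta)})$. The budgets in (a) can be enforced with certainty by halting when a message is too long or a counter exceeds $\bar n$. Neither happens on the event of the theorem. From now on, $\Lambda=\ln(9PT/\delta)$.

**Corollary 1.** On the same event, consider any comparators $f_1,\dots,f_T$ of norm at most one, with path length $\Pi=\sum_{t\ge2}\|f_t-f_{t-1}\|$. The regret against this sequence is $O(K\sqrt{(1+\Pi)T\Lambda})$.

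*Proof:* See the end of Section 5.1. □

Next consider least squares, $\mathcal L(a,y)=(a-y)^2/4$ with $|y|\le1$. Let $\mathcal L_I(f)$ be the total loss of $f$ on $I$. Define $\mathbf g^f_{t,i}$ like $\mathbf g_{t,i}$, using the predictions $f(\mathbf x_{k,t})$ and the residuals $r^f_{k,t}=(y_{k,t}-f(\mathbf x_{k,t}))/2$. The following variance depends only on $f$, $b$ and the data:

$$W_I(f)=1+\frac{\mathcal L_I(f)}{bK}+\min_{\mathbf m_0,\dots,\mathbf m_P}\sum_{t\in I}\max_{0\le i\le P}\|\mathbf g^f_{t,i}-\mathbf m_i\|^2.$$

**Theorem 2.** For least squares, on the event of Theorem 1, every interval $I$ and every admissible $f$ satisfy

$$\mathrm{regret}_I(f)\le O\big(KU\sqrt{\Lambda W_I(f)}+KU^2\Lambda\big),\qquad U=1+\|f\|.\tag{6}$$

This has two consequences.

(a) For arbitrary data, $\mathrm{regret}_I(f)\le O\big(U\sqrt{K\Lambda\mathcal L_I(f)}+KU^2\Lambda\big)$.

(b) Suppose that the $K$ examples of each round are independent, with laws $\mathcal D_{k,t}$. With probability at least $1-2\delta$,

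$$\mathrm{regret}_I(f)\le O\big(KU^3\Lambda\sqrt{|I|/b}+KU^2\Lambda\big)$$

for every interval $I$ on which $\frac1K\sum_k\mathcal D_{k,t}$ is constant and every admissible $f$. For $b=K$ and $\|f\|\le1$, this is $O(\Lambda(\sqrt{K|I|}+K))$.

*Proof:* See Section 5.2. □

**Theorem 3.** There are $P$ shift-invariant kernels for which the following holds under the loss $|a-y|/2$. Consider any method whose uplink messages have $b_{\rm u}$ bits and whose broadcasts have $b_{\rm d}$ bits. For every interval $I$ of length $\tau$, there are data and a single-kernel comparator with $\|f\|=1$ such that

$$\mathbb E\,\mathrm{regret}_I(f)\ge\frac{K\tau}4\Big(1-\frac1{\sqrt P}-\sqrt{\frac{K\tau b_{\rm u}}P}-\sqrt{\frac{6\tau b_{\rm d}}K}\Big).$$

*Proof:* See Section 5.3. □

**Remark 2.** Suppose that a method has expected regret at most $\Xi K\sqrt{|I|}$ on every interval against such comparators. Let $P\ge16$ and $\tau=\lfloor256\Xi^2\rfloor+1\le T$. If $K\ge96\tau b_{\rm d}$, Theorem 3 forces $b_{\rm u}>P/(16K\tau)$. For polylogarithmic $\Xi$ and $b_{\rm d}$, this matches Theorem 1 with $b=1$ up to logarithmic factors. We do not claim optimal communication for smaller $K$ or for larger $b$.

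**Remark 3.** The improvements have costs relative to eM-KOFL. The global function is a clipped combination of kernels, and each node retains its own past data to answer probes. The factor $\sqrt{CL}$ multiplies $\sqrt{\log P}$, whereas the two are added in [1]. The constants and logarithmic powers are large, so the messages are shorter than those of eM-KOFL only when $M+P$ is large.

### 5.1 Proof of Theorem 1

We analyze the version with unlimited message lengths and with a monitor for every counter value. On the good event it will coincide with the stated method. For a function $h$, write

$$\langle h\rangle_t=\frac1K\sum_kr_{k,t}h(\mathbf x_{k,t}).$$

**Lemma 1.** For every $t$, we have $\langle h_t\rangle_t+\beta_tg_{t,0}\le0$. For every $f$ admissible in round $t$,

$$\frac1K\sum_k\big[\ell_{k,t}(\hat y_{k,t})-\ell_{k,t}(f(\mathbf x_{k,t}))\big]\le g_{t,0}+\sum_i\mathbf u_i^{\mathsf T}\mathbf g_{t,i}.$$

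*Proof:* The reset rule gives $r_{k,t}(h_t(\mathbf x_{k,t})-\beta_t\hat y_{k,t})\le0$, and averaging proves the first claim. For the second, it suffices to show $\ell(\hat y)-\ell(a)\le r(a-\hat y)$ for $a\in[-1,1]$. Without a reset, this is convexity. A reset occurs only if $\hat y=1$ and $\ell'(1)<0$, or if $\hat y=-1$ and $\ell'(-1)>0$. In both cases $\hat y$ minimizes $\ell$ on $[-1,1]$, so the inequality holds with $r=0$. □

Call a reading $\nu$ for kernel $i$ over $S$ *accurate* if

$$\tfrac14\|\mathbf G_{S,i}\|-4\sigma\le\nu\le2\|\mathbf G_{S,i}\|+4\sigma,\qquad \sigma^2=\sum_{s\in S}\mu_s.\tag{7}$$

Let $\mathcal E_t$ be the event that all readings consulted through round $t$ are accurate.

**Lemma 2.** $\mathbb P(\mathcal E_T)\ge1-\delta/4$.

*Proof:* First suppose that the residuals and $S$ are fixed. Then $\sum_{s\in S}\zeta_{s,d}=\mathbf a_d^{\mathsf T}\mathbf G_{S,i}+\xi_d$. Given $\mathbf a_d$, the term $\xi_d$ is a sum of independent centered sampling and rounding errors. Hence

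$$\mathbb E\xi_d^2\le\sum_{s\in S}\Big(\frac1{bK}\sum_kr_{k,s}^2+\frac1{T^2}\Big)\le\sigma^2,$$

and $|\xi_d|>4\sigma$ has probability at most $1/16$. A standard Gaussian has absolute value in $[1/4,2]$ with probability at least $3/4$. Each of the $D$ independent copies therefore lies in the range (7) with probability at least $2/3$. By Hoeffding's inequality, the median fails with probability at most $e^{-D/18}$.

It remains to handle the dependence of the residuals on the monitors. Label an epoch monitor by its scale, kernel, counter value and epoch start, and a one-round monitor by its kernel and round. Draw the randomness of all labels and all probes in advance.

Fix an epoch monitor and condition on all other randomness. Consider the modified run in which this monitor never raises an alarm. In that run, the residuals and the intervals over which the monitor is consulted are deterministic. The true run agrees with the modified one up to and including the reading that causes this monitor's alarm. After that reading the monitor is never consulted again, because counters only increase within an epoch. Thus each of its true readings is a reading of the modified run, to which the first paragraph applies. For a one-round monitor, the residuals are determined before its randomness is used.

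Consulted counter values are below $T$, so there are at most $(J+2)PT^3$ pairs of a label and a reading time. A union bound finishes the proof. □

On $\mathcal E_t$, the definition of $v_s$ and (7) give, for all $s\le t$,

$$\max\Big\{\max_{i\in[P]}\|\mathbf g_{s,i}\|^2,\ \frac1{bK}\sum_kr_{k,s}^2,\ \frac{\mu_s}2\Big\}\le v_s\le128\max_{i\in[P]}\|\mathbf g_{s,i}\|^2+2048\mu_s.\tag{8}$$

In particular, $\sigma\le2\theta_j$ inside an epoch of scale $j$. A consulted reading over $S$ then satisfies

$$\text{alarm}\ \Rightarrow\ \|\mathbf G_{S,i}\|\ge16\theta_j,\qquad \text{no alarm}\ \Rightarrow\ \|\mathbf G_{S,i}\|\le192\theta_j.\tag{9}$$

We turn to the probes. For a block $B$ whose probes are drawn, define

$$\Delta_B(\mathbf x)=\sum_e\gamma_e\mathbf G_{B_e,i_e}^{\mathsf T}\mathbf z_{i_e}(\mathbf x),\qquad E_B=\sum_e\gamma_e\|\mathbf G_{B_e,i_e}\|^2.$$

The sums run over the components of its epoch. Those starting after $t_B$ contribute zero. We regard $\hat\Delta_B$ as defined even if its transmission is abandoned, and put

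$$X_B=\frac{bH}{KA_B}\sum_{\substack{t_B+|B|\le s<t_B+3|B|\\ s\le T}}\ \sum_k(\hat\Delta_B-\Delta_B)(\mathbf x_{k,s})^2,\qquad \bar X_B=\frac1{2H}\Big(E_B+\frac{A_B}{T^2}\Big).$$

Let $\mathcal F_t$ be generated by all monitor randomness and by the probe randomness, including rounding, of the blocks with $t_B<t$. By (3), the residuals and alarms through round $t$ are $\mathcal F_t$-measurable. So are $\mathcal E_t$ and every $\bar X_B$ with $t_B\le t$.

**Lemma 3.** If $t_B=t$, then $\mathbb E[X_B\mid\mathcal F_t]\le\bar X_B$.

*Proof:* A probe average equals $\mathbf a^{\mathsf T}\mathbf G_{B_e,i_e}$ plus a conditionally centered error of magnitude at most $1/T$. Thus $\hat\Delta_B(\mathbf x)$ is unbiased for $\Delta_B(\mathbf x)$ at each fixed $\mathbf x$. For $\|\mathbf z\|\le1$,

$$\mathbb E[(\mathbf a^{\mathsf T}\mathbf G)^2(\mathbf a^{\mathsf T}\mathbf z)^2]=\|\mathbf G\|^2\|\mathbf z\|^2+2(\mathbf G^{\mathsf T}\mathbf z)^2\le3\|\mathbf G\|^2.$$

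The conditional variance of $\hat\Delta_B(\mathbf x)$ is therefore at most $\frac{A_B}{m|B|}(3E_B+A_B/T^2)$. The data points are fixed, and $X_B$ involves at most $2|B|$ rounds. Its conditional mean is thus at most $\frac{2bH}m(3E_B+A_B/T^2)\le\bar X_B$. □

The next lemma is the main step. The gain from the weights $\omega_j$ covers the expected probe error, and each alarm pays for the doubling it causes.

**Lemma 4.** Consider an epoch of scale $j$ that starts at $s_0$ and contains $t$. Let $\alpha_i^0$ be the initial weight of kernel $i$, and let $\alpha_i$ be its total weight just after the alarms of round $t$. On $\mathcal E_t$,

$$\sum_{s=s_0}^t\langle h_{s,j}\rangle_s\ge8\theta_j^2\sum_i(\alpha_i-2\alpha_i^0)+\sum_{t_B\le t}\bar X_B-\sum_{t_B<t}X_B,$$

where $B$ ranges over the blocks of this epoch.

*Proof:* Write $\theta=\theta_j$, $\omega=\omega_j$ and $A=\sum_i\alpha_i$. Weights only increase within an epoch, so $A_B\le A$ whenever $t_B\le t$.

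*Exact functions.* Let $\bar h_s$ be $h_{s,j}$ with each $\hat\Delta_B$ replaced by $\Delta_B$. Dyadic intervals are nested or disjoint, so $\omega(s',s)$ is constant as $s'$ ranges over a block of $\mathcal P_{j,s}$. It follows that

$$\begin{aligned}\sum_{s=s_0}^t\langle\bar h_s\rangle_s&=\sum_e\gamma_e\sum_{s_e\le s'<s\le t}\omega(s',s)\,\mathbf g_{s',i_e}^{\mathsf T}\mathbf g_{s,i_e}\\&=\sum_e\frac{\gamma_e}2\Big(\|\mathbf G_{[s_e,t],i_e}\|^2+\frac1H\sum_B\|\mathbf G_{B\cap[s_e,t],i_e}\|^2-2\sum_{s=s_e}^t\|\mathbf g_{s,i_e}\|^2\Big)\\&\overset{(a)}\ge\frac12\sum_e\gamma_e\|\mathbf G_{[s_e,t],i_e}\|^2+\frac1{2H}\sum_{t_B\le t}E_B-2\theta^2A\\&\overset{(b)}\ge\frac12\sum_e\gamma_e\|\mathbf G_{[s_e,t],i_e}\|^2+\sum_{t_B\le t}\bar X_B-3\theta^2A.\end{aligned}\tag{10}$$

Step (a) drops the unfinished blocks and uses (8) with $\sum_sv_s\le2\theta^2$. Step (b) uses that there are at most $2T$ finished blocks.

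*Probe error.* For any $r$ and $\xi$,

$$2|r\xi|\le\frac{A_Br^2}{bH}+\frac{bH\xi^2}{A_B}.$$

Apply this with $r=r_{k,s}$ and $\xi=(\hat\Delta_B-\Delta_B)(\mathbf x_{k,s})$. Since $\omega\le2$ and $|\mathcal P_{j,s}|\le2H$, relations (3) and (8) yield

$$\sum_{s=s_0}^t|\langle h_{s,j}-\bar h_s\rangle_s|\le2A\sum_{s=s_0}^tv_s+\sum_{t_B<t}X_B\le4\theta^2A+\sum_{t_B<t}X_B.\tag{11}$$

*Alarms.* By (10) and (11), it suffices to show for each $i$ that

$$\frac12\sum_{e:i_e=i}\gamma_e\|\mathbf G_{[s_e,t],i}\|^2\ge16\theta^2(\alpha_i-\alpha_i^0).$$

If kernel $i$ had no alarm, the right side is zero. Otherwise let $s'<s\le t+1$ be the start times of its last two components. Each has weight at least $\alpha_i/4$. By (9), the vectors $\mathbf G_{[s',t],i}$ and $\mathbf G_{[s,t],i}$ are at distance at least $16\theta$. Their squared norms therefore sum to at least $128\theta^2$, and the left side is at least $16\theta^2\alpha_i$. □

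**Lemma 5.** With probability at least $1-\delta/2$, the event $\mathcal E_T$ holds and, at all times and for all $i,j$,

$$2^{n_{j,i}}\le\frac{17P}{p_j\delta},\qquad R_{t,j}\le\frac{274}{p_j\delta}.$$

*Proof:* Let $n_{t,j,i}$ be the counter just after the alarms of round $t$. Below, sums over blocks include all epochs and scales.

Twice the initial weight of a kernel in an epoch is at most its final weight in the preceding epoch plus $\epsilon_j$. Scale $j$ has at most $T/\theta_j^2$ completed epochs. When Lemma 4 is summed over epochs, the weight terms of a pair $(j,i)$ thus telescope to at least $8(\theta_j^2\epsilon_j2^{n_{t,j,i}}-3T\epsilon_j)$. Since $24PT\sum_j\epsilon_j\le32$, on $\mathcal E_t$ we obtain

$$\sum_{s\le t}\langle h_s\rangle_s\ge\frac8P\sum_{j,i}p_j2^{n_{t,j,i}}-32+\sum_{t_B\le t}\bar X_B-\sum_{t_B<t}X_B.\tag{12}$$

For the normalizer, let $\psi(R)=R-1-\ln R$, which is nonnegative and vanishes at $1$. We use

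$$\ln(1+a)\ge a-a^2\qquad(|a|\le1/2).\tag{13}$$

With $a=\tilde g_s/(2\theta_j)$, this gives

$$\psi(R_{s+1,j})\le\psi(R_{s,j}(1+a))\le\psi(R_{s,j})+(R_{s,j}-1)a+\frac1{4\theta_j^2}.$$

Multiply by $p_j$ and sum over $s$ and $j$. Using $-1\le\tilde g_s\le g_{s,0}$, $\beta_s>0$ and $\sum_jp_jT/(4\theta_j^2)\le1/3$, we get

$$\sum_{s\le t}\beta_sg_{s,0}\ge\sum_jp_j\psi(R_{t+1,j})-2.\tag{14}$$

Set $Z_t=34+\sum_{t_B<t}(X_B-\bar X_B)$. By Lemma 1, the left sides of (12) and (14) have a nonpositive sum. Hence, on $\mathcal E_t$,

$$0\le\Phi_t:=\sum_jp_j\Big(\psi(R_{t+1,j})+\frac8P\sum_i2^{n_{t,j,i}}\Big)\le Z_t-\sum_{t_B=t}\bar X_B\le\min\{Z_t,Z_{t+1}\}.$$

Let $\mathcal E_0$ be the sure event. The process $Z_t\mathbf 1_{\mathcal E_{t-1}}$ is nonnegative and adapted to $(\mathcal F_t)$. By Lemma 3,

$$\mathbb E[Z_{t+1}\mathbf 1_{\mathcal E_t}\mid\mathcal F_t]\le Z_t\mathbf 1_{\mathcal E_t}\le Z_t\mathbf 1_{\mathcal E_{t-1}},$$

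so it is a supermartingale starting at $34$. By Ville's maximal inequality, it stays below $136/\delta$ with probability at least $1-\delta/4$. Together with Lemma 2, this gives $\Phi_t\le136/\delta$ for all $t$. The two bounds follow, the second from $\psi(R)\ge R/2-1$. □

We now complete the proof on the event of Lemma 5. On this event no counter exceeds $\bar n$.

*Part (b).* Fix $I$ and $j$, and put $\Lambda^{(j)}=\log_2(274P/(p_j\delta))$. By (8), $\sum_{t\in I}v_t\le4096V_I$. The number $N_{\rm e}$ of epochs of scale $j$ ending in $I$ is thus at most $1+4096V_I/\theta_j^2$.

Fix a kernel $i$. Its counter stays in $[0,\Lambda^{(j)}]$, rises at each alarm, and falls by at most one per epoch. So it has $N_{\rm a}\le\Lambda^{(j)}+N_{\rm e}$ alarms in $I$.

Alarms and epoch ends cut $[T]$ into phases. By (9), the sum of $\mathbf g_{t,i}$ over any prefix of a phase has norm at most $192\theta_j+1\le193\theta_j$. The interval $I$ meets at most $1+N_{\rm a}+N_{\rm e}$ phases. Its part in the first is a difference of two prefixes, and its other parts are prefixes. Therefore

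$$\|\mathbf G_{I,i}\|\le193\theta_j(2+N_{\rm a}+N_{\rm e})=O\big(\theta_j\Lambda^{(j)}+V_I/\theta_j\big).\tag{15}$$

Next, (2), (13) and Lemma 5 give

$$\sum_{t\in I}\Big(\frac{\tilde g_t}{2\theta_j}-\frac{\tilde g_t^2}{4\theta_j^2}\Big)\le\Lambda^{(j)}.$$

Since $|g_{t,0}-\tilde g_t|\le1/T$, we have $\sum_{t\in I}\tilde g_t^2\le2V_I$ and $G_{I,0}\le1+2\theta_j\Lambda^{(j)}+V_I/\theta_j$. So $\Gamma_I$ obeys the final bound in (15) at every scale.

Given $V\in[V_I,3T]$, choose the largest $j$ with $\theta_j^2\le\max\{1,V/(3\Lambda_V)\}$. Since $\Lambda_V>1$, we have $j\le J$. Also $\theta_j^2>V/(12\Lambda_V)$, so

$$\Lambda^{(j)}\le\log_2\Big(\frac{274P}\delta\Big(\frac{12\Lambda_VT}V\Big)^2\Big)=O(\Lambda_V).$$

Substitution proves (5).

*Part (c).* Summing Lemma 1 over $I$ proves the first claim. For the second, take $V=3|I|$ in (5) if $\Lambda_{3|I|}\le|I|$, and use $\Gamma_I\le|I|$ otherwise.

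*Part (a).* Each round serves at most $(J+1)Hm=O(b\lambda^4)$ probes. It also requests

$$N=\big(1+(J+1)(\bar n+1)\big)PDb=O(bP\lambda^3)$$

monitor reports from independent uniform nodes. A binomial variable is at least $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. Hence, with probability at least $1-\delta/4$, no node ever sends more than $6N/K+\log_2(4KT/\delta)$ monitor reports in a round.

There are polynomially many inner products $\mathbf a^{\mathsf T}\mathbf z_i(\mathbf x_{k,t})$, as a function of $KPT/\delta$, and each has variance at most one. With probability at least $1-\delta/4$, all are polynomially bounded. Each report, reply and average is then a polynomially bounded multiple of $1/(KT)$, and needs $O(\lambda)$ bits. So does each pair $(i_e,s_e)$ and, by Lemma 5, each integer $A_B/\epsilon_j$. This proves (a). The total failure probability is at most $\delta$. □

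*Proof of Corollary 1:* Split $[T]$ greedily into at most $1+\Pi$ intervals, each with internal path length at most one. Let $\mathbf u_{t,i}$ be the coefficients of $f_t$. On such an interval $I=[s,s']$, summation by parts gives

$$\sum_{t\in I}\sum_i\mathbf u_{t,i}^{\mathsf T}\mathbf g_{t,i}=\sum_i\mathbf u_{s,i}^{\mathsf T}\mathbf G_{I,i}+\sum_{t=s+1}^{s'}\sum_i(\mathbf u_{t,i}-\mathbf u_{t-1,i})^{\mathsf T}\mathbf G_{[t,s'],i}.$$

By Lemma 1, the regret on $I$ is at most $3K\max_{I'\subseteq I}\Gamma_{I'}=O(K\sqrt{|I|\Lambda})$, where $I'$ ranges over subintervals. Sum over the intervals and apply the Cauchy–Schwarz inequality. □

### 5.2 Proof of Theorem 2

For least squares no residual is reset, so $r_{k,t}=(y_{k,t}-\hat y_{k,t})/2$. Put $\tau=|I|$ and

$$d_{k,t}=f(\mathbf x_{k,t})-\hat y_{k,t},\qquad S=\frac1K\sum_{t\in I}\sum_kd_{k,t}^2,$$

$$\Gamma=c_0\big(\sqrt{\Lambda V_I}+\Lambda\big),\qquad \Theta=\Gamma-G_{I,0}.$$

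Theorem 1 gives $\Gamma_I\le\Gamma$. Hence $\Theta\ge0$, and $\|\mathbf G_{I,i}\|\le\Gamma+\Theta$ for all $0\le i\le P$. Expanding the square,

$$\frac{\mathrm{regret}_I(f)}K=G_{I,0}+\sum_i\mathbf u_i^{\mathsf T}\mathbf G_{I,i}-\frac S4\le U\Gamma-\Theta-\frac S4.\tag{16}$$

We now bound $V_I$. Let $\mathbf m_0,\dots,\mathbf m_P$ attain the minimum in $W_I(f)$, and call this minimum $Q^f$. Put $Q=\sum_{t\in I}\max_{0\le i\le P}\|\mathbf g_{t,i}-\mathbf m_i\|^2$. For each example, $|r-r^f|=|d|/2$ and $|r\hat y-r^ff(\mathbf x)|\le3|d|/2$. Therefore

$$Q\le2Q^f+\frac92S,\qquad \frac1{bK}\sum_{t\in I}\sum_kr_{k,t}^2\le\frac{2\mathcal L_I(f)}{bK}+\frac S2.$$

Averaging over $I$ shows that $\|\mathbf m_i\|\le(\Gamma+\Theta)/\tau+\sqrt{Q/\tau}$. Consequently,

$$\sum_{t\in I}\max_{0\le i\le P}\|\mathbf g_{t,i}\|^2\le2Q+2\tau\max_i\|\mathbf m_i\|^2\le6Q+\frac{4(\Gamma+\Theta)^2}\tau,$$

and so

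$$V_I\le12W_I(f)+28S+\frac{4(\Gamma+\Theta)^2}\tau.\tag{17}$$

If $\tau<16c_0^2U^2\Lambda$, then (6) follows from $\mathrm{regret}_I(f)\le K\tau$. Otherwise (17) implies

$$\Gamma\le\Gamma'+\frac{\Gamma+\Theta}{2U},\qquad \Gamma'=c_0\big(\sqrt{12\Lambda W_I(f)}+\sqrt{28\Lambda S}+\Lambda\big).$$

Since $U\ge1$, this gives $U\Gamma-\Theta\le2U\Gamma'$. Insert it in (16) and use $2c_0U\sqrt{28\Lambda S}-S/4\le112c_0^2U^2\Lambda$. This proves (6).

For (a), take all $\mathbf m_i=\mathbf 0$. As $\|\mathbf g^f_{t,i}\|^2\le\frac1K\sum_k(r^f_{k,t})^2$, we get $W_I(f)\le1+2\mathcal L_I(f)/K$.

For (b), we use the following inequality [19, Theorem 3.5]. The average of $K$ independent centered Hilbert-space vectors of norm at most $2$ has norm at least $\varepsilon$ with probability at most $2e^{-K\varepsilon^2/8}$.

Write $\boldsymbol\phi_0=y$ and $\boldsymbol\phi_i=\mathbf z_i(\mathbf x)$ for $i\in[P]$. Apply the inequality, in the Frobenius norm, to the node averages of the $(P+1)^2$ matrices $\boldsymbol\phi_i\boldsymbol\phi_{i'}^{\mathsf T}$ in each round. With probability at least $1-\delta$, all lie within $\varepsilon=4\sqrt{\Lambda/K}$ of their means.

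The vectors $\mathbf g^f_{t,i}$ are linear in these matrices. Let $\mathbf m_i$ be the same expressions evaluated at the means, which are constant on $I$. Simultaneously for all $f$, the deviation $\|\mathbf g^f_{t,i}-\mathbf m_i\|$ is at most $U\varepsilon$ for $i\ge1$ and at most $U^2\varepsilon$ for $i=0$. Since $b\le K$,

$$W_I(f)\le1+\frac\tau b+\frac{16U^4\Lambda\tau}K\le1+\frac{17U^4\Lambda\tau}b.$$

Theorem 1 applies conditionally on the data, so (6) and a union bound prove (b). □

### 5.3 Proof of Theorem 3

Take $\kappa_i(\mathbf x,\mathbf x')=\cos(x_i-x_i')$ on $\mathbb R^P$. In every sine–cosine random feature map of $\kappa_i$, the function $\cos x_i$ has a coefficient vector of norm one. Restrict the inputs to $\{0,\pi\}^P$ and write $\xi_i=\cos x_i\in\{\pm1\}$. Labels are signs. We may clip the global function to $[-1,1]$, where the loss equals $(1-ay)/2$.

Outside $I$ the data are constant. During $I$, node $k$ repeatedly receives one example $(\boldsymbol\xi_k,y_k)$. Under $\mathbb P_0$ these examples are independent and uniform. For $i\in[P]$, let $\mathbb P_i$ have density $\prod_k(1+\frac12y_k\xi_{k,i})$ with respect to $\mathbb P_0$, and take the comparator $\xi_i$. It suffices to bound the expected regret averaged over $i$, with all coins of the method fixed.

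*Uplink.* Let $\pi$ be the uplink transcript during $I$. It has at most $2^{K\tau b_{\rm u}}$ values and determines every $\hat f_t$ with $t\in I$. The inputs producing a given transcript form a product set over the nodes. With $m_{k,i}=\mathbb E_0[y_k\xi_{k,i}\mid\pi]$, this gives

$$\frac{\mathbb P_i(\pi)}{\mathbb P_0(\pi)}=\prod_k\Big(1+\frac{m_{k,i}}2\Big).$$

The signs $y_k\xi_{k,i}$ are independent and uniform under $\mathbb P_0$. For a fixed transcript, Jensen's inequality and $\cosh a\le e^{a^2/2}$ give

$$e^{\sum m_{k,i}^2}\le\mathbb E_0\Big[e^{\sum m_{k,i}y_k\xi_{k,i}}\Bigm|\pi\Big]\le\frac{e^{\frac12\sum m_{k,i}^2}}{\mathbb P_0(\pi)}.$$

This is the usual level-one inequality $\sum_{k,i}m_{k,i}^2\le2\ln(1/\mathbb P_0(\pi))$. Its right side has mean at most $2K\tau b_{\rm u}$. By (13) and $\mathbb E_0m_{k,i}=0$, the laws of the transcript satisfy

$$\frac1P\sum_i\mathrm{KL}(\mathbb P_0^\pi\,\|\,\mathbb P_i^\pi)\le\frac1{4P}\,\mathbb E_0\sum_{k,i}m_{k,i}^2\le\frac{K\tau b_{\rm u}}{2P}.$$

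For a function $F$ with values in $[-1,1]$, put $\chi_i(F)=\mathbb E[F(\boldsymbol\xi)\xi_i]$ with $\boldsymbol\xi$ uniform. Bessel's inequality gives $\frac1P\sum_i\chi_i(F)\le P^{-1/2}$. By Pinsker's inequality,

$$\frac1P\sum_i\mathbb E_i\,\chi_i(\hat f_t)\le\frac1{\sqrt P}+\sqrt{\frac{K\tau b_{\rm u}}P}.\tag{18}$$

*Downlink.* For each $t\in I$, the function $\hat f_t$ belongs to a fixed set of at most $2^{\tau b_{\rm d}}$ functions. For a fixed $F$, the variables $y_kF(\boldsymbol\xi_k)\in[-1,1]$ are independent under $\mathbb P_i$, with mean $\chi_i(F)/2$. The maximal inequality for sub-Gaussian variables yields

$$\mathbb E_i\frac1K\sum_ky_k\hat f_t(\boldsymbol\xi_k)\le\frac12\mathbb E_i\,\chi_i(\hat f_t)+\sqrt{\frac{2\tau b_{\rm d}\ln2}K}.\tag{19}$$

The expected regret in round $t$ equals $\frac K2\big(\frac12-\mathbb E_i\frac1K\sum_ky_k\hat f_t(\boldsymbol\xi_k)\big)$. Combine (18) and (19), sum over $t\in I$, and use $8\ln2<6$. □

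## 6 CONCLUSION

We strengthened the regret guarantee of multi-kernel online federated learning to a second-order bound that holds on every interval and against combinations of kernels. The messages do not grow with the number of features. For least squares, the bound gives regret logarithmic in $T$ on realizable data and the pooled rate $\tilde O(\sqrt{KT}+K)$ on stationary data. The results are theoretical, and we have not evaluated the method experimentally. Two questions remain open: whether the pooled rate needs $K+P$ bits per round, and whether the same guarantees are possible when the nodes do not store their past data.
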